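\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\law}{\overset{Law}{\longrightarrow}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\begin{center}
{\Large\textbf{Identifiability and estimation of a nonlinear drift\\[3pt] in a non-ergodic Gaussian Vasicek-type model}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine what one continuously observed path of the scalar equation $dX_t=b(X_t)dt+dG_t$ reveals about $b$. The drift is any Lipschitz function with $\liminf_{|x|\to\infty}b(x)/x>0$. The Gaussian noise $G$ has a known covariance which is comparable, as a quadratic form, to that of a fractional Brownian motion of index $H\in(0,1)$. On each of the events $\{X_t\to\pm\infty\}$, the laws corresponding to two such drifts are either equivalent or singular. They are equivalent exactly when the difference of the drifts, evaluated along the noiseless trajectory, belongs to the Sobolev space $\dot H^{H-1/2}$. For drifts depending linearly on finitely many parameters, we deduce that the maximum likelihood estimator is consistent whenever a consistent estimator exists. Under one more condition on $G$, its studentized squared error then has a chi-square limit, which is optimal. Fractional, subfractional and bifractional Brownian motions satisfy both conditions. As an application, the amplitude of a mean-zero periodic function of the state, added to the Vasicek drift $\theta x+\alpha$, cannot be estimated consistently if $H<\frac12$. It is estimated at rate $\sqrt T$ if $H=\frac12$, and at rate $e^{(H-1/2)\theta T}$ if $H>\frac12$.
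\end{abstract}

\noindent{\bf 2020 AMS Classification Numbers:} 60G15; 60G22; 60G30; 62F12; 62M09.

\section{Introduction}

Fix $H\in(0,1)$, and write $R_H(t,u)=\frac12(t^{2H}+u^{2H}-|t-u|^{2H})$ for the covariance of the fractional Brownian motion (fBm) $B^H$. Consider a continuous centered Gaussian process $G=\{G_t,t\ge0\}$ whose covariance $R$ has the following property.
\begin{itemize}
\item[$(\mathcal A_1)$] For some constants $0<c_1\le c_2$, the kernels $R-c_1R_H$ and $c_2R_H-R$ are nonnegative definite on $[0,\infty)^2$.
\end{itemize}
We call $b:\R\to\R$ \emph{repelling} if it is Lipschitz and $\liminf_{|x|\to\infty}b(x)/x>0$. This paper is about inference on a repelling drift from the observation of $\{X_t,\,t\in[0,T]\}$, as $T\to\infty$, where $X$ is the pathwise solution of
\begin{equation}\label{model}
X_0=0,\qquad dX_t=b(X_t)\,dt+dG_t,\quad t\ge0 .
\end{equation}
The covariance $R$ is supposed to be known. We denote by $P_b$ the law of the whole path.

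The choice $b(x)=\theta x+\alpha$, $\theta>0$, gives the non-ergodic Gaussian Vasicek model. Es-Sebaiy and Es.Sebaiy \cite{EE} proved that both of its parameters can be recovered from one path, for a large class of noises. For fBm, their least squares-type estimators converge at the rates $e^{\theta T}$ and $T^{1-H}$, with a Cauchy-type and a normal limit. Thus the bounded term $\alpha$ remains visible beside a term of size $e^{\theta t}$, although the path leaves every compact set forever. This raises two questions. Which other features of a drift are visible? And is there one estimator that recovers every finite family of visible features? We answer both.

Let $\varphi_+$ and $\varphi_-$ be solutions of $\varphi'=b(\varphi)$ tending to $+\infty$ and $-\infty$, and put
\begin{equation}\label{null}
\N_\pm(b)=\Big\{g\mbox{ Lipschitz}:\ (g\circ\varphi_\pm)\one_{(0,\infty)}\in\dot H^{H-1/2}(\R)\Big\},
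\end{equation}
where $\dot H^\nu$ is the homogeneous Sobolev space (see Appendix). Almost surely, one of the events $\Omega_\pm=\{X_t\to\pm\infty\}$ occurs. Our main result, Theorem \ref{dichotomy}, states that under $(\mathcal A_1)$, for repelling $b$ and $b+g$,
\begin{center}
\emph{$P_b$ and $P_{b+g}$ are equivalent on $\Omega_\pm$ if $g\in\N_\pm(b)$, and singular on $\Omega_\pm$ otherwise.}
\end{center}
For $H=\frac12$, the condition $g\in\N_+(b)$ reads $\int_1^\infty g(x)^2dx/x<\infty$. For $H>\frac12$ it reads
\begin{equation}\label{explicit}
\int_1^\infty\!\!\int_1^\infty\frac{(g(x)-g(y))^2}{|\log (x/y)|^{2H}}\,\frac{dx\,dy}{xy}+\int_1^\infty\frac{g(x)^2}{(\log x)^{2H-1}}\,\frac{dx}{x}<\infty .
\end{equation}

Next, let $b_*,g_1,\dots,g_d$ be known Lipschitz functions, and consider the family
\begin{equation}\label{family}
b_\vartheta=b_*+\vartheta_1g_1+\dots+\vartheta_dg_d,\qquad\vartheta\in\Theta,
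\end{equation}
where $\Theta\subset\R^d$ is open and every $b_\vartheta$ is repelling. Let $\widehat\vartheta_T$ be the maximum likelihood estimator (MLE) and $I_T$ the observed information matrix. Under $(\mathcal A_1)$, Theorem \ref{consistency} shows that a consistent estimator exists if and only if the following holds at every $\vartheta\in\Theta$.
\begin{itemize}
\item[$(\mathcal I)$] If $v\in\R^d\setminus\{0\}$, then $\sum_jv_jg_j\notin\N_+(b_\vartheta)\cup\N_-(b_\vartheta)$.
\end{itemize}
In that case the MLE is consistent. Suppose in addition that the variances of $G$ are stable under small time changes (assumption $(\mathcal A_2)$ in Section \ref{aux}). Then, by Theorem \ref{wilks},
\[
(\widehat\vartheta_T-\vartheta)^\top I_T(\widehat\vartheta_T-\vartheta)\law\chi^2_d ,
\]
and no estimator is asymptotically more concentrated on average over a ball. Nothing is assumed about the speed or the regularity with which $I_T$ grows.

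These theorems have the following applications.

\medskip\noindent\emph{\underline{Fractional, subfractional and bifractional noises}}:\\
The three noises treated in \cite{EE} satisfy $(\mathcal A_1)$ and $(\mathcal A_2)$ in the whole range of indices considered there (Section \ref{noises}).

\medskip\noindent\emph{\underline{Perturbed Vasicek process}}:\\
A term $(\log|x|)^{-a}$ added to the Vasicek drift is visible if and only if $a\le1-H$. A term $|x|^p\sin|x|^q$, with $q>0$ and $p+q\le1$, is visible if and only if $p\ge q(\frac12-H)$. So rough noise hides some unbounded perturbations, while long-memory noise reveals some that decay like a power (Section \ref{perturbed}).

\medskip\noindent\emph{\underline{Vasicek process with a periodic term}}:\\
If $b(x)=\theta x+\alpha+\beta\sin x$ and $H<\frac12$, all values of $\beta$ give equivalent laws. If $H>\frac12$, the MLE of $\beta$ converges at the rate $e^{(H-1/2)\theta T}$, exponentially faster than that of $\alpha$. For fBm with $H\ge\frac12$ we compute the joint limit law (Section \ref{periodic}).

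\medskip
Let us compare these results with earlier work. For linear non-ergodic drifts, least squares estimation was developed in \cite{EEO,EE} and extended to further noises in \cite{CGL}. Those estimators do not use the covariance, and their consistency needs less than $(\mathcal A_1)$. The MLE for linear drifts and fBm is studied in \cite{KL,Tanaka,LR,TXY}. Much of the nonlinear theory concerns dissipative drifts and rests on ergodicity; see \cite{NT,HNZ,LNT}. The recent paper \cite{MRY} treats a mean-reverting drift which is singular at the origin. The closest nonlinear results that we know are those of \cite{TV,KMM}, which give sufficient conditions for strong consistency when there is a single multiplicative parameter. For Brownian noise, equivalence and singularity are decided by known integral tests \cite{CU}, and non-recurrent models are estimated in \cite{DK}. These tests depend on the Markov property.

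The reduction of equivalence to the finiteness of a random information integral is the classical theorem of Kabanov, Liptser and Shiryaev; see \cite[Chapter IV]{JS}. Our contribution is to evaluate this integral. One cannot just replace $X$ by a noiseless trajectory, because their difference does not tend to zero and $g$ may oscillate. We show instead that $X$ is, up to a negligible error, a noiseless trajectory run with a clock whose speed tends to one. Such clocks almost preserve the relevant Sobolev norm. This also lets us dispense with the Lai--Wei condition $\log\lambda_{\max}(I_T)=o(\lambda_{\min}(I_T))$ of stochastic regression \cite{LW}, which already fails for the fractional Vasicek model with $H\ge\frac12$.

Section \ref{aux} constructs the likelihood and describes the paths of \eqref{model}. Section \ref{main} contains the general theorems and Section \ref{appli} the applications. The facts on Sobolev norms are collected in the Appendix.

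\section{Notations and auxiliary results}\label{aux}

Throughout, $(\mathcal A_1)$ is in force, $s=H-\frac12$, and $\gamma$ is a fixed number with
\[
\max(0,2s)<\gamma<H .
\]
The letter $C$ denotes finite constants, which may be random in pathwise estimates. The norm of $\dot H^\nu$ is $|\cdot|_\nu$. For Lipschitz $g$ we put $[g]=|g(0)|+\mathrm{Lip}(g)$.

Let $\D$ be the space of compactly supported functions of bounded variation on $\R$, and $\D_T$ the subspace of those vanishing outside $[0,T]$. For $h\in\D_T$ put $G(h)=-\int G\,dh$. For a two-sided fBm one has (see \cite{PT})
\begin{equation}\label{spectral}
E\,B^H(h)^2=\sigma_H^2|h|_{-s}^2,\qquad h\in\D,\qquad\sigma_H^2=\Gamma(2H+1)\sin\pi H .
\end{equation}
For continuous $f$ define
\[
\|f\|_T=\sup\Big\{\int_0^Tfh\,dt:\ h\in\D_T,\ E\,G(h)^2\le1\Big\}.
\]
This is the Cameron--Martin norm of $\int_0^\cdot f$ on $[0,T]$. It is a Hilbert norm and is nondecreasing in $T$. By $(\mathcal A_1)$, \eqref{spectral}, duality and \eqref{mult},
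\begin{equation}\label{normeq}
C^{-1}|f\one_{[0,T]}|_s\le\|f\|_T\le C|f\one_{[0,T]}|_s ,
\end{equation}
with $C$ independent of $f$ and $T$. By Lemma \ref{local}, $\|f\|_T$ is finite if $f$ is $\gamma$-H\"older. By \eqref{mult} and weak compactness, $\sup_T\|f\|_T<\infty$ if and only if $f\one_{(0,\infty)}\in\dot H^s$.

A \emph{clock} is an increasing piecewise linear bijection $\psi$ of $[0,\infty)$, with finitely many pieces on each bounded interval. We extend it to $\R$ as an odd function. Writing $\mathrm{TV}$ for total variation, here on $(0,\infty)$, we set
\[
U_\psi h=(h\circ\psi)\,\psi',\qquad\Delta(\psi)=\sup|\psi'-1|+\one_{\{H<1/2\}}\mathrm{TV}(\psi').
\]

\begin{lemma}\label{clock}
If $\Delta(\psi)$ is small enough, then $\big||U_\psi h|_{-s}-|h|_{-s}\big|\le C\Delta(\psi)|h|_{-s}$ for all $h\in\D$.
\end{lemma}

\begin{proof}
Write $\Delta=\Delta(\psi)$. For $0\le\nu<\frac12$, a change of variables in \eqref{gagliardo}, or in the $L^2$ norm, gives $|F\circ\psi^{\pm1}|_\nu\le(1+C\Delta)|F|_\nu$. If $s\ge0$, use this with $\nu=s$ in the identity $\int(U_\psi h)F=\int h\,(F\circ\psi^{-1})$. If $s<0$, use it with $\nu=-s$ and apply \eqref{mult} to $\psi'-1$. In both cases $|U_\psi h|_{-s}\le(1+C\Delta)|h|_{-s}$. The reverse bound follows because $U_\psi^{-1}=U_{\psi^{-1}}$ and $\Delta(\psi^{-1})\le C\Delta$.
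\end{proof}

For the chi-square limit we will require $G$ to share this property of fBm.
\begin{itemize}
\item[$(\mathcal A_2)$] As $\Delta(\psi)\to0$, the ratio $E\,G(U_\psi h)^2/E\,G(h)^2$ tends to $1$, uniformly over nonzero $h\in\bigcup_T\D_T$.
\end{itemize}
The operator $U_\psi$ maps $\D_{\psi(T)}$ onto $\D_T$, and $\int(f\circ\psi)U_\psi h=\int fh$. Hence, by $(\mathcal A_1)$ and Lemma \ref{clock}, there are $\Lambda>1$ and $\Delta_0>0$ such that
\begin{equation}\label{invariance}
\Lambda^{-1}\|f\|_{\psi(T)}\le\|f\circ\psi\|_T\le\Lambda\|f\|_{\psi(T)}\qquad\mbox{whenever }\Delta(\psi)\le\Delta_0 .
\end{equation}
Under $(\mathcal A_2)$, every $\Lambda>1$ is allowed, with $\Delta_0$ depending on $\Lambda$.

We realize $P_b$ on the space of locally $\gamma$-H\"older paths starting at $0$, with its canonical filtration $(\mathcal F_t)$. Put $I_T(g)=\|g\circ X\|_T^2$. For Lipschitz $g$ this is finite on every path.

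\begin{lemma}\label{likelihood}
Let $b,g$ be Lipschitz. Under $P_b$ there is a continuous local martingale $M(g)$, linear in $g$, with bracket $I(g)$, such that
\[
\frac{dP_{b+g}}{dP_b}\Big|_{\mathcal F_T}=Z_T:=\exp\Big(M_T(g)-\frac12I_T(g)\Big).
\]
Moreover, $T\mapsto\|f\|_T$ is continuous for every locally $\gamma$-H\"older $f$.
\end{lemma}

\begin{proof}
Under $P_b$, the processes $X$ and $G=X-\int_0^\cdot b(X_t)dt$ generate the same filtration. Let $\mathcal H_t$ be the closed linear span of $\{G_u,u\le t\}$. By $(\mathcal A_1)$ and \eqref{mult}, the maps $G(h)\mapsto G(h\one_{[0,t]})$ extend to uniformly bounded projections onto $\mathcal H_t$. They are strongly continuous in $t$, as one checks on step functions. Thus the family $(\mathcal H_t)$ is continuous and $\mathcal H_0=\{0\}$.

By the Hida--Cram\'er theorem \cite{HH}, there are then at most countably many independent continuous Gaussian martingales $W^i$ such that $\{W^i_u:u\le t,\,i\ge1\}$ spans $\mathcal H_t$ for each $t$. The functional $G(h)\mapsto\int fh$ on $\mathcal H_T$ is represented by an element $\sum_i\int_0^Tq_i(f)\,dW^i$, and
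\[
\|f\|_T^2=\sum_i\int_0^Tq_i(f)^2\,d\langle W^i\rangle .
\]
The functions $q_i(f)$ do not depend on $T$, which proves the last assertion. Their restrictions to $[0,t]$ depend only on $f|_{[0,t]}$. So $q_i(g\circ X)$ has a predictable version, and we put $M(g)=\sum_i\int q_i(g\circ X)\,dW^i$.

Let $\tau_n=\inf\{t:I_t(g)\ge n\}$. By Girsanov's theorem, under $Z_{T\wedge\tau_n}\cdot P_b$ the processes $W^i-\int_0^{\cdot\wedge T\wedge\tau_n}q_i(g\circ X)\,d\langle W^i\rangle$ have the original joint law of the $W^i$. The copy of $G$ built from them equals $G_t-\int_0^tg(X_u)du$ for $t\le T\wedge\tau_n$. By pathwise uniqueness, this measure agrees with $P_{b+g}$ on $\mathcal F_{T\wedge\tau_n}$. Finally, $\tau_n\to\infty$ on every path.
\end{proof}

It is useful to allow some freedom in the noiseless trajectories. Given a repelling $b$, let $\widetilde b$ be any Lipschitz function with $b-\widetilde b$ bounded, for instance $b$ itself. Choose $x_0,\kappa,L>0$ such that $L$ is a Lipschitz constant for both functions and $\kappa\le\widetilde b(x)/x\le L$ for $|x|\ge x_0$. From now on,
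\[
\varphi_\pm'=\widetilde b(\varphi_\pm),\qquad\varphi_\pm(0)=\pm x_0 .
\]
Theorem \ref{information} will show that the spaces \eqref{null} do not depend on these choices. If $b(x)-\theta x$ is bounded, we may take $\varphi_\pm(t)=\pm e^{\theta t}$. In general,
\begin{equation}\label{growth}
e^{\kappa v}\le\varphi_\pm(t+v)/\varphi_\pm(t)\le e^{Lv},\qquad t,v\ge0 .
\end{equation}

\begin{lemma}\label{phase}
Let $b$ be repelling. Then $P_b(\Omega_+)$ and $P_b(\Omega_-)$ are positive and add up to $1$. Almost surely on $\Omega_\pm$, there are a real number $\zeta$ and a function $\rho$ such that, for all large $t$ and all $t'\in[t,t+1]$,
\begin{equation}\label{rho}
X_t=\varphi_\pm\big(t+\zeta+\rho(t)\big),\qquad|\rho(t)|\le\frac{Ct}{|\varphi_\pm(t)|},\qquad|\rho(t')-\rho(t)|\le\frac{Ct\,(t'-t)^\gamma}{|\varphi_\pm(t)|}.
\end{equation}
\end{lemma}

\begin{proof}
We have $E(G_t-G_u)^2\le c_2|t-u|^{2H}$. By Kolmogorov's criterion, the $\gamma$-H\"older seminorms of $G$ on the intervals $[n,n+2]$ have uniformly bounded second moments. By the Borel--Cantelli lemma they are $O(n)$ almost surely. Let $\Phi$ be the flow of $\widetilde b$. Gronwall's inequality gives, for $t\le t'\le t+1$,
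\begin{equation}\label{gronwall}
|X_{t'}-\Phi_{t'-t}(X_t)|\le e^L\Big(\sup_{u\in[t,t']}|G_u-G_t|+(t'-t)\sup|b-\widetilde b|\Big).
\end{equation}
Let $\omega_n$ be the right side for $t=n$, $t'=n+1$. Put $V_n=\sum_{k\ge0}e^{-\kappa k}\omega_{n+k}$, so that $\sup_nEV_n<\infty$. If $X_n\ge x_0$, then $X_{n+1}\ge e^\kappa X_n-\omega_n$. By induction, $X_n\ge x_0+V_n$ implies $X_{n+k}\ge e^{\kappa k}x_0+V_{n+k}$ for all $k$. In that case $X_t\ge e^{\kappa k}x_0$ on $[n+k,n+k+1]$. The symmetric statement holds if $X_n\le-x_0-V_n$.

Let $\mathcal B$ be the set of noise paths for which $|X_n|<x_0+V_n$ for all $n$. We show that it is negligible. For $a>0$ put $y_n(t)=a\min((t-n)_+,1)$. By \eqref{normeq}, the Cameron--Martin norms of these functions are bounded in $n$. Thus $P(G+y_n\in\mathcal B')\le C_aP(G\in\mathcal B')^{1/2}$ for all Borel sets $\mathcal B'$. Approximate $\mathcal B$ by sets depending on a bounded time interval, which the shift $y_n$ leaves invariant for large $n$. This gives
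\[
P(G\in\mathcal B,\ G+y_n\in\mathcal B)\longrightarrow P(G\in\mathcal B).
\]
At time $n+1$, the solution driven by $G+y_n$ exceeds the one driven by $G$ by at least $ae^{-L}$, while $V_{n+1}$ is the same for both. So the left side is at most $P(2x_0+2V_{n+1}\ge ae^{-L})\le C/a$. Letting $a\to\infty$ gives $P(G\in\mathcal B)=0$.

For large $a$, the solution driven by $G+y_0$ satisfies $X_1\ge x_0+V_1$ with positive probability. The Cameron--Martin theorem gives $P_b(\Omega_+)>0$. Likewise $P_b(\Omega_-)>0$.

On $\Omega_+$ the path now grows exponentially, and $\Psi(t)=\varphi_+^{-1}(X_t)$ is defined for large $t$. Since $(\varphi_+^{-1})'(x)\le1/(\kappa x)$, inequality \eqref{gronwall} yields
\[
|\Psi(t')-\Psi(t)-(t'-t)|\le Ct\,(t'-t)^\gamma/X_t .
\]
Summing over unit intervals shows that $\Psi(t)-t$ has a limit $\zeta$. By \eqref{growth}, $X_t/\varphi_+(t)$ stays between two positive constants, and \eqref{rho} follows. The case of $\Omega_-$ is symmetric.
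\end{proof}

The last lemma is a version of the stable martingale central limit theorem (compare \cite{vZ}). We include the usual proof, because we need it on an event.

\begin{lemma}\label{clt}
Let $Y^n$ be continuous vector local martingales for $(\mathcal F_t)$, starting at $0$, each constant after some deterministic time. Suppose that, in probability, $\langle Y^n\rangle_t\to0$ for every $t$, and $\langle Y^n\rangle_\infty\to\Sigma$ on an event $\Omega'\in\mathcal F_\infty$. Then on $\Omega'$ the vectors $Y^n_\infty$ converge stably to $\Sigma^{1/2}N$, where $N$ is standard normal and independent of $\mathcal F_\infty$.
\end{lemma}

\begin{proof}
It suffices to treat scalar martingales. Stop $Y^n$ when its bracket reaches $m$, and put $\mathcal E^n=\exp(iY^n+\frac12\langle Y^n\rangle)$. For bounded $\mathcal F_t$-measurable $F$ we have $E[F\mathcal E^n_\infty]=E[F\mathcal E^n_t]\to EF$. As $|\mathcal E^n|\le e^{m/2}$, this extends to all bounded $\mathcal F_\infty$-measurable $F$. Apply it to $F\one_{\Omega'\cap\{\Sigma<m\}}e^{-\Sigma/2}$ and let $m\to\infty$.
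\end{proof}

\section{Asymptotic behavior of the likelihood and of the MLE}\label{main}

\subsection{Equivalence or singularity}

We first show that the observed information is essentially determined by the direction of escape and by the time shift $\zeta$.

\begin{theorem}\label{information}
Assume $(\mathcal A_1)$, let $b$ be repelling, and let $\Lambda$ be as in \eqref{invariance}. Then $P_b$-almost surely on $\Omega_\pm$ there are $C,T_0<\infty$ such that
\[
\Lambda^{-1}\|g\circ\varphi_\pm\|_u-C[g]\ \le\ \|g\circ X\|_T\ \le\ \Lambda\|g\circ\varphi_\pm\|_u+C[g]
\]
for all Lipschitz $g$, all $T\ge T_0$, and all $u$ satisfying
\begin{equation}\label{tolerance}
|u-T-\zeta|\le T^2/|\varphi_\pm(T)| .
\end{equation}
If $(\mathcal A_2)$ also holds, this is true for every $\Lambda>1$.
\end{theorem}

\begin{proof}
We work on $\Omega_+$ and may assume $[g]=1$. Write $\varphi=\varphi_+$, $f=g\circ\varphi$, $x_n=\varphi(n)$ and $\Psi(t)=t+\zeta+\rho(t)$. For large $t$ we have $g(X_t)=f(\Psi(t))$, but $\Psi$ is rough and is not a clock.

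\emph{Step 1: a clock close to $\Psi$.} Put $\delta_n=1/\lceil x_n\rceil$ if $H\ge\frac12$, and $\delta_n=1/\lceil x_n^{1/4}\rceil$ if $H<\frac12$. For a large integer $n_0$, let $\psi_0(t)=t\Psi(n_0)/n_0$ on $[0,n_0]$. On each interval $[n,n+1]$ with $n\ge n_0$, let $\psi_0$ interpolate $\Psi$ linearly on the grid of mesh $\delta_n$. Then $|\psi_0'-1|\le C/n_0$ on $[0,n_0]$. On $[n,n+1]$, \eqref{rho} gives
\begin{equation}\label{interp}
|\psi_0-\Psi|\le\frac{Cn\delta_n^\gamma}{x_n},\qquad|\psi_0'-1|\le\frac{Cn\delta_n^{\gamma-1}}{x_n}.
\end{equation}
These constants do not depend on $n_0$. If $H\ge\frac12$, the second bound is $O(nx_n^{-\gamma})$. If $H<\frac12$, its sum over the $\delta_n^{-1}$ cells is $O(nx_n^{-1/2})$. Since $x_n\ge x_0e^{\kappa n}$, we can fix $n_0$ so that $\psi_0$ is a clock with $\Delta(\psi_0)\le\Delta_0/2$.

\emph{Step 2: the interpolation error has bounded norm.} Let $e=g\circ X-f\circ\psi_0$. By \eqref{interp} and \eqref{growth}, $|e|\le Cn\delta_n^\gamma$ on $[n,n+1]$. If $H\le\frac12$, Lemma \ref{local} gives $|e\one_{[n,n+1]}|_s\le Cn\delta_n^\gamma$.

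Suppose that $H>\frac12$. For $t,t+v\in[n,n+1]$ with $v>0$, the increments of $X$ and of $\varphi\circ\psi_0$ are at most $C(x_nv+nv^\gamma)$. Therefore
\[
|e(t+v)-e(t)|\le C\min(n,\,x_nv+nv^\gamma)\le Cnx_n^\gamma v^\gamma .
\]
Lemma \ref{local}, with $A=Cnx_n^{-\gamma}$ and $B=Cnx_n^\gamma$, now gives $|e\one_{[n,n+1]}|_s\le Cnx_n^{2s-\gamma}$.

In both cases the bounds are summable in $n$. On $[0,n_0]$ the function $e$ is $\gamma$-H\"older, uniformly in $g$. By \eqref{normeq}, $\sup_T\|e\|_T\le C$.

\emph{Step 3: the endpoint.} Put $x=\varphi(T)$, $r=x^{-H}$ and $\eta=u-\psi_0(T)$. By \eqref{rho}, \eqref{tolerance} and \eqref{interp}, $|\eta|\le CT^2/x$. Define
\[
\psi(t)=\psi_0(t)+\eta\,(1-|t-T|/r)_+ .
\]
Then $\psi(T)=u$. Since $|\eta|/r\le CT^2x^{H-1}\to0$, for large $T$ the function $\psi$ is a clock with $\Delta(\psi)\le\Delta_0$.

On $[0,T]$, the difference $f\circ\psi-f\circ\psi_0$ vanishes outside $[T-r,T]$, is bounded by $CT^2$, and has Lipschitz constant at most $Cx$. By Lemma \ref{local},
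\[
\|f\circ\psi-f\circ\psi_0\|_T\le CT^2\big(r^{1-H}+r^{1/2}x^s\big)=CT^2\big(x^{-H(1-H)}+x^{(H-1)/2}\big)\longrightarrow0 .
\]
Hence $\|g\circ X-f\circ\psi\|_T\le C$, and \eqref{invariance} completes the proof.
\end{proof}

\begin{theorem}\label{dichotomy}
Assume $(\mathcal A_1)$, let $b$ and $b+g$ be repelling, and fix a sign. The restrictions of $P_b$ and $P_{b+g}$ to $\Omega_\pm$ are equivalent if $g\in\N_\pm(b)$, and mutually singular otherwise.
\end{theorem}

\begin{proof}
Let $\Omega_0=\{\sup_TI_T(g)<\infty\}$, and let $Z$ be the density process of Lemma \ref{likelihood}. A continuous local martingale converges where its bracket is bounded, and is negligible with respect to its bracket elsewhere. So $P_b$-almost surely, $Z_T$ has a limit in $(0,\infty)$ on $\Omega_0$ and tends to $0$ off $\Omega_0$. Exchanging the two drifts, the same is true of $1/Z_T$ under $P_{b+g}$. The Lebesgue decomposition
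\[
P_{b+g}=Z_\infty\cdot P_b+\one_{\{Z_\infty=\infty\}}\cdot P_{b+g}
\]
shows that the two laws are equivalent on $\Omega_0$ and singular on its complement.

By Theorem \ref{information}, $\Omega_0\cap\Omega_\pm$ is $P_b$-almost surely equal to $\Omega_\pm$ if $g\in\N_\pm(b)$, and is $P_b$-null otherwise. In the second case it is also $P_{b+g}$-null, and the laws are singular on $\Omega_\pm$. In the first case it has positive $P_b$-probability by Lemma \ref{phase}, hence positive $P_{b+g}$-probability. Theorem \ref{information}, applied to the drift $b+g$, then shows that it is $P_{b+g}$-almost surely equal to $\Omega_\pm$. This proves equivalence.
\end{proof}

\begin{remark}\rm
By \eqref{growth}, $\log\varphi_+$ is bi-Lipschitz. For $H\ge\frac12$ we may therefore replace $\varphi_+(t)$ by $e^t$ in \eqref{null}, so that $\N_+(b)$ does not depend on $b$. Formula \eqref{gagliardo} then gives \eqref{explicit}.
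\end{remark}

\subsection{Consistency}

Consider the family \eqref{family}. Let $I_T$ be the Gram matrix of the functions $g_j\circ X$ for $\|\cdot\|_T$. Under $P_\vartheta:=P_{b_\vartheta}$, put $M_T=(M_T(g_j))_{j\le d}$. By Lemma \ref{likelihood}, the log-likelihood ratio of $\vartheta+v$ to $\vartheta$ is $v^\top M_T-\frac12v^\top I_Tv$. The MLE is the maximizer of the likelihood over $\R^d$; we set it to $0$ if $I_T$ is singular. When $I_T$ is invertible,
\[
\widehat\vartheta_T-\vartheta=I_T^{-1}M_T,\qquad Q_T:=(\widehat\vartheta_T-\vartheta)^\top I_T(\widehat\vartheta_T-\vartheta)=M_T^\top I_T^{-1}M_T .
\]
Let $J_\pm(u)$ be the Gram matrix of the functions $g_j\circ\varphi_\pm$ for $\|\cdot\|_u$, where $\varphi_\pm$ correspond to $b_\vartheta$. It is deterministic, continuous, and nondecreasing for the order $\preceq$ of quadratic forms.

\begin{theorem}\label{consistency}
Assume $(\mathcal A_1)$ and let $\vartheta\in\Theta$.
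\begin{enumerate}
\item[(i)] If $(\mathcal I)$ fails at $\vartheta$, no estimator is consistent at all points of a neighborhood of $\vartheta$.
\item[(ii)] If $(\mathcal I)$ holds at $\vartheta$, then under $P_\vartheta$ we have $\lambda_{\min}(I_T)\to\infty$ almost surely, and $Q_T$ is bounded in probability. Hence $\widehat\vartheta_T\to\vartheta$ in probability.
\item[(iii)] In case (ii) we also have $Q_T=O(\log T)$ almost surely. Hence $\widehat\vartheta_T\to\vartheta$ almost surely if $\lambda_{\min}(J_\pm(u))/\log u\to\infty$ for both signs.
\end{enumerate}
\end{theorem}

\begin{proof}
If $(\mathcal I)$ fails for the vector $v$, then for small $\varepsilon$ the laws $P_\vartheta$ and $P_{\vartheta+\varepsilon v}$ are equivalent on an event of positive probability, by Theorem \ref{dichotomy}. An estimator consistent at both points would have a subsequence with two different almost sure limits on this event. This proves (i).

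Assume $(\mathcal I)$. By symmetry we work on $\Omega_+$ and drop the index $+$. For each $y$, the compact sets $\{|v|=1:v^\top J(u)v\le y\}$ decrease to the empty set as $u\to\infty$. So $\lambda_{\min}(J(u))\to\infty$, and the terms $C[g]$ in Theorem \ref{information} can be absorbed by increasing $\Lambda$ slightly. Almost surely, for large $T$ and all $u$ satisfying \eqref{tolerance},
\begin{equation}\label{sandwich}
\Lambda^{-2}J(u)\preceq I_T\preceq\Lambda^2J(u).
\end{equation}
In particular $\lambda_{\min}(I_T)\to\infty$.

The matrix $J(T+\zeta)$ depends on the future, and it may be very sensitive to $\zeta$. We therefore split $M$ at a time when $\zeta$ is known with the accuracy \eqref{tolerance}. Fix $m>1$, and for $T>m$ put
\[
\Omega_m=\Omega_+\cap\{|\zeta|<m-1\},\qquad\tau=T\wedge\inf\{t:X_t=\varphi(T-m)\},\qquad u_T=2T-m-\tau .
\]
The variable $u_T$ is $\mathcal F_\tau$-measurable and $u_T\ge T-m$. On $\Omega_m$, for large $T$, \eqref{rho} gives
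\[
T-2m<\tau<T,\qquad T-m=\tau+\zeta+\rho(\tau),\qquad u_T=T+\zeta+\rho(\tau).
\]
By \eqref{growth} and \eqref{rho}, the bounds \eqref{sandwich} thus apply to $I_\tau$ with $J_0:=J(T-m)$, and to $I_T$ with $J_1:=J(u_T)$. Define
\[
A_T=\big(J_0^{1/2}J_1^{-1}J_0^{1/2}\big)^{1/2}\preceq\Id,\qquad D_T=A_TJ_0^{-1/2}.
\]
These matrices are $\mathcal F_\tau$-measurable, and they satisfy $D_T^\top D_T=J_1^{-1}$, $D_TJ_1D_T^\top=\Id$ and $D_TJ_0D_T^\top=A_T^2$. We have
\begin{equation}\label{split}
D_TM_T=A_TY_T+Y_T',\qquad Y_t=J_0^{-1/2}M_{t\wedge\tau},\qquad Y'_t=D_T(M_{t\wedge T}-M_{t\wedge\tau}).
\end{equation}
Both $Y$ and $Y'$ are continuous local martingales. On $\Omega_m$ their terminal brackets are eventually at most $\Lambda^2\Id$. By Lenglart's inequality, $Y_T$ and $Y'_T$ are bounded in probability on $\Omega_m$. So is $Q_T$, since eventually $Q_T\le\Lambda^2|D_TM_T|^2$. Letting $m\to\infty$ proves (ii).

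For large $k$, choose $v_k$ with $\det J(v_k)=2^k$. Then $J(v_k)\preceq2J(v_{k-1})$. Let $\tau_k$ be the first time at which the trace of $J(v_k)^{-1}I_t$ reaches $d\Lambda^2+1$. The exponential martingale inequality and the Borel--Cantelli lemma give
\[
\sup_{t\le\tau_k}|J(v_k)^{-1/2}M_t|^2=O(\log k)\quad\mbox{almost surely}.
\]
If $T$ is large and $v_{k-1}\le T+\zeta\le v_k$, then \eqref{sandwich} gives $T\le\tau_k$ and $I_T\succeq J(v_k)/(2\Lambda^2)$. Hence $Q_T=O(\log k)$. Finally $\|g_j\circ\varphi\|_u\le Ce^{Lu}$ by Lemma \ref{local}, so $k=O(T)$. This proves (iii).
\end{proof}

\subsection{Asymptotic distribution}

\begin{theorem}\label{wilks}
Assume $(\mathcal A_1)$ and $(\mathcal A_2)$. If $(\mathcal I)$ holds at $\vartheta$, then under $P_\vartheta$, as $T\to\infty$,
\[
(\widehat\vartheta_T-\vartheta)^\top I_T(\widehat\vartheta_T-\vartheta)\law\chi_d^2 .
\]
If $(\mathcal I)$ holds on an open ball $O\subset\Theta$, then for every estimator $\vartheta_T^*$ and every $r>0$,
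\begin{equation}\label{optimal}
\limsup_{T\to\infty}\frac1{|O|}\int_OP_\vartheta\big((\vartheta^*_T-\vartheta)^\top I_T(\vartheta^*_T-\vartheta)\le r\big)\,d\vartheta\le P(\chi^2_d\le r),
\end{equation}
and the MLE attains this bound.
\end{theorem}

\begin{proof}
We keep the notation of the preceding proof. Now \eqref{sandwich} holds for every $\Lambda>1$. Almost surely on $\Omega_m$, it follows that
\[
\langle Y\rangle_T\to\Id,\qquad\langle Y'\rangle_T-(\Id-A_T^2)\to0,\qquad Q_T=(1+o(1))|D_TM_T|^2 .
\]
The cross bracket of $Y$ and $Y'$ is zero. Their brackets at any fixed time tend to zero as $T\to\infty$, because $\lambda_{\min}(J_0)\to\infty$ and $\tau\to\infty$.

The matrices $A_T$ need not converge. However, applying \eqref{sandwich} with $u=u_T$ and with $u=T+\zeta$ gives $A_T^2-\Pi_T(\zeta)\to0$ on $\Omega_m$, where
\[
\Pi_T(y)=J_0^{1/2}J(T+y)^{-1}J_0^{1/2},\qquad y\in[-m,m].
\]
These functions are deterministic, nonincreasing, and lie between $0$ and $\Id$. By Helly's selection theorem, every sequence of times tending to infinity has a subsequence along which $\Pi_T$ converges at every point to some $\Pi$. Along it, $A_T\to\Pi(\zeta)^{1/2}$. By Lemma \ref{clt} and \eqref{split}, $D_TM_T$ converges stably on $\Omega_m$ to
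\[
\Pi(\zeta)^{1/2}N+(\Id-\Pi(\zeta))^{1/2}N',
\]
where $N,N'$ are independent standard normal vectors, independent of $\mathcal F_\infty$. Given $\mathcal F_\infty$, this vector is standard normal, whatever $\Pi$ is. So $Q_T$ converges to $\chi^2_d$ on $\Omega_m$ along the full family. Letting $m\to\infty$ and treating $\Omega_-$ in the same way proves the first assertion.

Now give $\vartheta$ the uniform prior on $O$. The log-likelihood is quadratic, so the posterior is the normal law with mean $\widehat\vartheta_T$ and covariance $I_T^{-1}$, conditioned on $O$. By Theorem \ref{consistency}(ii), the mass which this normal law gives to $O$ tends to $1$ in probability. By Anderson's inequality, the mass which it gives to any translate of the ellipsoid $\{v:v^\top I_Tv\le r\}$ is at most $P(\chi_d^2\le r)$. Taking expectations proves \eqref{optimal}. The MLE attains the bound by dominated convergence.
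\end{proof}

\section{Applications to Gaussian Vasicek-type processes}\label{appli}

\subsection{Fractional, subfractional and bifractional noises}\label{noises}

The subfractional and bifractional Brownian motions have the respective covariances
\[
t^{2H}+u^{2H}-\tfrac12\big((t+u)^{2H}+|t-u|^{2H}\big),\qquad2^{-K}\big((t^{2H_0}+u^{2H_0})^K-|t-u|^{2H_0K}\big).
\]

\begin{proposition}
Assumptions $(\mathcal A_1)$ and $(\mathcal A_2)$ hold for fractional and subfractional Brownian motion with $H\in(0,1)$. They hold with $H=H_0K$ for bifractional Brownian motion with $H_0\in(0,1)$ and $K\in(0,1]$.
\end{proposition}

\begin{proof}
For fBm this is Lemma \ref{clock}. Subfractional Brownian motion has the law of $(B^H_t+B^H_{-t})/\sqrt2$. So $E\,G(h)^2=\frac12\sigma_H^2|h^{\rm o}|_{-s}^2$, where $h^{\rm o}$ is the odd extension of $h$. Then $(\mathcal A_1)$ follows from \eqref{mult}, and $(\mathcal A_2)$ follows from Lemma \ref{clock} because $(U_\psi h)^{\rm o}=U_\psi h^{\rm o}$.

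In the bifractional case we may assume $K<1$. We use the decomposition of Lei and Nualart \cite{LN}, namely $R=2^{1-K}R_H-R'$, where for some $c>0$
\[
R'(t,u)=c\int_0^\infty\big(1-e^{-(t/r)^{2H_0}}\big)\big(1-e^{-(u/r)^{2H_0}}\big)r^{2H}\,\frac{dr}r .
\]
All three kernels are homogeneous of degree $2H$. To prove $(\mathcal A_1)$, it therefore suffices to compare the spectral densities of their stationary Lamperti transforms. For $R_H$ and $R'$ these are positive multiples of (see \cite{LV})
\[
\cosh(\pi\lambda)\,|\Gamma(-H+i\lambda)|^2\qquad\mbox{and}\qquad\Big|\Gamma\Big(\frac{-H+i\lambda}{2H_0}\Big)\Big|^2 .
\]
The first is positive and of order $|\lambda|^{-1-2H}$ at infinity, and the second decays exponentially. So the ratio of the densities of $R$ and $R_H$ is continuous and tends to $2^{1-K}$.

It remains to see that this ratio has no zero. We adapt the positivity argument of \cite{HV}. With $S=t^{2H_0}+u^{2H_0}$, the binomial series gives
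\[
2^KR=S^K-(S-2R_{H_0})^K=\sum_{n\ge1}a_nR_{H_0}^nS^{K-n},\qquad a_n>0 .
\]
Every term is a nonnegative definite kernel. The density of the first term is the convolution of the positive density of $R_{H_0}$ with a nonzero positive measure, so it is positive everywhere. This proves $(\mathcal A_1)$.

For $(\mathcal A_2)$, put $k(t)=t^{2H_0-1}e^{-t^{2H_0}}$. The quadratic form of $R'$ at $h$ is a constant times the squared $L^2(dr/r)$ norm of
\[
\mathcal Kh(r)=r^{H-1}\int_0^\infty h(t)k(t/r)\,dt .
\]
Let $\bar h(u)=u^{H-1}\int_0^uh$. Parseval's formula gives
\[
|\bar h(u)|\le\int_\R|\widehat h(\lambda)|\,|\lambda|^{1-H}\,(u|\lambda|)^{H-1}\min(u|\lambda|,2)\,\frac{d\lambda}{|\lambda|}.
\]
By Young's inequality for multiplicative convolution, $\|\bar h\|_{L^2(du/u)}\le C|h|_{-s}$. An integration by parts and the substitution $u=\psi(t)$ yield
\[
\mathcal KU_\psi h(r)=-\int_0^\infty\bar h(u)\Big(\frac ur\Big)^{2-H}k'\Big(\frac{\psi^{-1}(u)}r\Big)(\psi^{-1})'(u)\,\frac{du}u .
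\]
If $\Delta(\psi)\le\delta\le\frac14$, a second use of Young's inequality bounds $\|\mathcal KU_\psi h-\mathcal Kh\|_{L^2(dr/r)}$ by
\[
C|h|_{-s}\int_0^\infty v^{2-H}\sup_{|y-1|,|z-1|\le2\delta}|z\,k'(yv)-k'(v)|\,\frac{dv}v .
\]
The function integrated against $dv/v$ is $O(v^{2H_0-H})$ at $0$ and decays rapidly at infinity. So the integral tends to $0$ with $\delta$. Together with Lemma \ref{clock} and $(\mathcal A_1)$, this proves $(\mathcal A_2)$.
\end{proof}

\subsection{Perturbed Vasicek process}\label{perturbed}

Let $\mathcal W$ be the space of real Lipschitz $2\pi$-periodic functions with mean zero. For $w\in\mathcal W$, write $w(x)=\sum_kc_k(w)e^{ikx}$ and $S_\nu(w)=\sum_{k\ne0}|k|^{2\nu}|c_k(w)|^2$.

\begin{lemma}\label{chirp}
Let $w\in\mathcal W$, $a\in\D$, $\theta>0$, and $F_n(t)=a(t)w(ne^{\theta t})$ for real $n\ge1$. For $|\nu|<\frac12$, the quantity $n^{-2\nu}|F_n|_\nu^2$ is bounded, and
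\[
\lim_{n\to\infty}n^{-2\nu}|F_n|^2_\nu=S_\nu(w)\int a(t)^2(\theta e^{\theta t})^{2\nu}dt .
\]
\end{lemma}

\begin{proof}
The functions $F_n$ are uniformly bounded, have a common compact support, and have variation $O(n)$. Hence $\|F_n(\cdot+v)-F_n\|_{L^2}^2\le C\min(1,n|v|)$. This gives the bound for $\nu\ge0$, by \eqref{gagliardo}.

The primitive of $w$ is bounded. Integration by parts therefore writes $F_n$ as the derivative of a function of $L^2$ norm $O(1/n)$, plus a measure of mass $O(1/n)$. Using this for $|\lambda|\le n$, and Plancherel's formula for $|\lambda|>n$, gives the bound for $\nu<0$.

The measure $\frac n{2\pi}|\widehat F_n(n\lambda)|^2d\lambda$ has Fourier transform $\int F_n(t+y/n)F_n(t)\,dt$. By periodic averaging, this tends to
\[
\int a(t)^2\sum_k|c_k(w)|^2\exp(iky\theta e^{\theta t})\,dt .
\]
So the measures converge weakly. The bounds already proved, for all indices in $(-\frac12,\frac12)$, make $|\lambda|^{2\nu}$ uniformly integrable. The limit follows.
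\end{proof}

\begin{proposition}\label{thresholds}
Assume $(\mathcal A_1)$. Let $b$ and $g$ be Lipschitz, with $b(x)-\theta x$ bounded for some $\theta>0$.
\begin{enumerate}
\item[(i)] If $g(x)=(\log|x|)^{-a}$ for large $|x|$, then $P_b$ and $P_{b+g}$ are equivalent when $a>1-H$, and singular otherwise.
\item[(ii)] If $g(x)=|x|^pw(|x|^q)$ for large $|x|$, with $0\ne w\in\mathcal W$, $q>0$ and $p+q\le1$, then they are equivalent when $p<q(\frac12-H)$, and singular otherwise.
\end{enumerate}
\end{proposition}

\begin{proof}
By Theorem \ref{dichotomy}, we must decide whether $F(t)=g(\pm e^{\theta t})\one_{(0,\infty)}(t)$ lies in $\dot H^s$. It does if $\sum_n|F\one_{\mathcal J_n}|_s<\infty$ for some partition of $(0,\infty)$ into intervals $\mathcal J_n$. Conversely, if $F\in\dot H^s$, then $|F\one_{\mathcal J}|_s\to0$ for intervals with $\inf\mathcal J\to\infty$, by \eqref{mult} and the density of $C_c^\infty$.

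In case (i), scaling gives $|F\one_{[2^n,2^{n+1}]}|_s=c\,2^{n(1-H-a)}$ for large $n$. In case (ii), Lemma \ref{chirp} gives $|F\one_{[n,n+1]}|_s\sim c\,e^{\theta(p+qs)n}$. In both cases $c>0$, and the result follows.
\end{proof}

\subsection{Vasicek process with a periodic term}\label{periodic}

Let $w_1,\dots,w_\ell\in\mathcal W$ be linearly independent, and consider
\begin{equation}\label{per}
X_0=0,\qquad dX_t=\Big(\theta X_t+\alpha+\sum_{j=1}^\ell\beta_jw_j(X_t)\Big)dt+dG_t ,
\end{equation}
with unknown $\theta>0$, $\alpha\in\R$ and $\beta\in\R^\ell$. By Lemma \ref{phase}, $\xi=\lim_Te^{-\theta T}X_T=\pm e^{\theta\zeta}$ exists and is nonzero almost surely. Let $\mathsf S$ be the positive definite matrix of the quadratic form $v\mapsto S_s(\sum_jv_jw_j)$, and put
\[
\lambda_H=\frac{2H\,\Gamma(3-2H)\,\Gamma(H+\frac12)}{\Gamma(\frac32-H)},\qquad r_T=\begin{cases}\sqrt T,&H=\frac12,\\ e^{(H-1/2)\theta T},&H>\frac12.\end{cases}
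\]

\begin{proposition}
Assume $(\mathcal A_1)$ in the model \eqref{per}.

If $H<\frac12$, the laws with the same $(\theta,\alpha)$ are all equivalent, so $\beta$ has no consistent estimator.

If $H\ge\frac12$, the MLE is strongly consistent, and
\begin{equation}\label{errors}
\Big(e^{\theta T}(\widehat\theta_T-\theta),\ T^{1-H}(\widehat\alpha_T-\alpha),\ r_T(\widehat\beta_T-\beta)\Big)
\end{equation}
is bounded in probability. If $G=B^H$ and $H>\frac12$, then \eqref{errors} converges in law to
\[
\bigg(\frac{\sqrt2\,\sigma_H\theta^{1-H}}{|\xi|}N_1,\ \ \sqrt{\lambda_H}\,N_2,\ \ \frac{\sqrt{2H-1}\,\sigma_H\theta^{1-H}}{|\xi|^{H-1/2}}\,\mathsf S^{-1/2}N_3\bigg),
\]
where $(N_1,N_2,N_3)$ is standard normal in $\R^{2+\ell}$ and independent of $\xi$. For $G=B^{1/2}$ the same holds, with third component $\mathsf S^{-1/2}N_3$.
\end{proposition}

\begin{proof}
If $H<\frac12$, the proof of Proposition \ref{thresholds}(ii), applied to $w(x)$ and $w(-x)$, shows that $\mathcal W\subset\N_\pm(b)$. Theorem \ref{dichotomy} gives the first assertion.

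Let $H\ge\frac12$ and $\mathsf D_u=\mathrm{diag}(e^{\theta u},u^{1-H},r_u\Id)$. We claim that for $G=B^H$,
\begin{equation}\label{gram}
\mathsf D_u^{-1}J_\pm(u)\mathsf D_u^{-1}\longrightarrow\mathrm{diag}\Big(\frac{\theta^{2H-2}}{2\sigma_H^2},\ \frac1{\lambda_H},\ \frac{\theta^{2H-2}}{(2H-1)\sigma_H^2}\,\mathsf S\Big),
\end{equation}
where the last block is replaced by $\mathsf S$ if $H=\frac12$. It is enough to treat the sign $+$. For $H=\frac12$ the norm $\|\cdot\|_u$ is that of $L^2[0,u]$, and \eqref{gram} follows from periodic averaging. So let $H>\frac12$. Fix $0\ne w\in\mathcal W$, and put
\[
n=e^{\theta u},\qquad f_1(t)=e^{\theta(t-u)},\qquad f_2(t)=u^{H-1},\qquad f_3(t)=n^{-s}w(e^{\theta t}).
\]

The identity $\|f_2\|_u^2=1/\lambda_H$ is the variance formula for the fundamental martingale of fBm; see \cite{KL}. By stationarity of the increments, $\|f_1\|_u$ increases to the supremum of $\int e^{\theta t}h\,dt/(\sigma_H|h|_{-s})$ over $h\in\D$ supported in $(-\infty,0]$. Let $\mathcal I^s_-$ be the right-sided fractional integral. By the Mandelbrot--Van Ness representation, $h\mapsto\mathcal I^s_-h$ maps these functions isometrically onto a dense subspace of $L^2(-\infty,0)$. Also $\int e^{\theta t}h\,dt=\theta^s\int e^{\theta t}\mathcal I^s_-h\,dt$. Hence $\|f_1\|_u^2\to\theta^{2s}/(2\theta\sigma_H^2)$.

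For $f_3$, fix an integer $m$, and cut $[0,u]$ into $[u-m,u]$ and intervals of length at most one. Since $\|f_3\|_u\le\sigma_H^{-1}|f_3\one_{[0,u]}|_s$, Lemma \ref{chirp} gives
\[
\limsup_{u\to\infty}\sigma_H\|f_3\|_u\le\big(S_s(w)\,\iota_m\big)^{1/2}+Ce^{-s\theta m},\qquad\iota_m=\int_{-m}^0(\theta e^{\theta t})^{2s}dt .
\]
For the lower bound take the test function
\[
h(u+t)=\one_{[-m,0]}(t)\,(\theta e^{\theta t})^{2s}\,n^s\sum_{0<|k|\le m}|k|^{2s}c_k(w)\exp(ikne^{\theta t}).
\]
By periodic averaging and Lemma \ref{chirp}, both $\int f_3h$ and $|h|_{-s}^2$ tend to $\iota_m\sum_{0<|k|\le m}|k|^{2s}|c_k(w)|^2$. As $m\to\infty$ we have $\iota_m\to\theta^{2H-2}/(2H-1)$. The last block of \eqref{gram} follows by polarization.

It remains to treat the cross terms. If $E\,G(h)^2=1$ and $\int fh\ge(1-\varepsilon)\|f\|_u$, then for any $\widetilde f$,
\[
|\langle f,\widetilde f\rangle_u|\le\|f\|_u\Big(\Big|\int\widetilde fh\Big|+\sqrt{2\varepsilon}\,\|\widetilde f\|_u\Big).
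\]
For $f=f_3$, use the test function above, normalized, with $m$ large. Its primitive is $O(n^{s-1})$, so its integrals against $f_1$ and $f_2$ tend to $0$. For $f=f_1$, use the translate by $u$ of a fixed nearly optimal function. Its integral against $f_2$ is $O(u^{H-1})$. This proves \eqref{gram}.

For general $G$, the matrices $J_\pm(u)$ are comparable to those of fBm, by $(\mathcal A_1)$. Thus $\lambda_{\min}(J_\pm(u))\ge cu^{2-2H}$ for large $u$. Theorem \ref{consistency} and \eqref{sandwich} now give strong consistency and the boundedness of \eqref{errors}.

For $G=B^H$, use \eqref{sandwich} with $u=T+\zeta$ and let $\Lambda\downarrow1$. Then $\mathsf D_T^{-1}I_T\mathsf D_T^{-1}$ converges almost surely to the matrix $\Sigma$ obtained from \eqref{gram} by multiplying its three blocks by $\xi^2$, $1$ and $|\xi|^{2H-1}$. By Lemma \ref{clt}, $\mathsf D_T^{-1}M_T$ converges stably to $\Sigma^{1/2}N$. So \eqref{errors}, which equals $\mathsf D_TI_T^{-1}M_T$, converges to $\Sigma^{-1/2}N$.
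\end{proof}

\begin{remark}\rm
For $G=B^H$, $\alpha=0$ and $\beta=0$, the variable $\xi$ is centered normal with variance $H\Gamma(2H)\theta^{-2H}$. The first limit is then $2\theta\sqrt{\sin\pi H}$ times a standard Cauchy variable, in agreement with \cite{Tanaka}.
\end{remark}

\section{Appendix: Sobolev norms}

For $|\nu|<\frac12$, the space $\dot H^\nu$ is the completion of $C_c^\infty(\R)$, within the tempered distributions, for the norm
\[
|F|_\nu^2=\frac1{2\pi}\int_\R|\widehat F(\lambda)|^2|\lambda|^{2\nu}d\lambda .
\]
It contains $\D$, its dual is $\dot H^{-\nu}$, and $|F(\cdot/r)|_\nu=r^{1/2-\nu}|F|_\nu$. For $0<\nu<\frac12$,
\begin{equation}\label{gagliardo}
|F|_\nu^2=C_\nu\int_\R\int_\R\frac{|F(t)-F(u)|^2}{|t-u|^{1+2\nu}}\,dt\,du ,
\end{equation}
and a function vanishing on a half-line belongs to $\dot H^\nu$ exactly when this integral is finite. See \cite[Chapter 1]{BCD} for these spaces.

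The Hilbert transform is bounded on $L^2(|\lambda|^{2\nu}d\lambda)$ for $|\nu|<\frac12$; see \cite{HMW}. Equivalently, multiplication by the indicator of a half-line is bounded on $\dot H^\nu$. A function $m$ of bounded variation is a constant plus a mixture of such indicators, so
\begin{equation}\label{mult}
|mF|_\nu\le C\big(\sup|m|+\mathrm{TV}(m)\big)|F|_\nu .
\end{equation}

\begin{lemma}\label{local}
Let $F$ vanish outside an interval of length $r$, and let $|F|\le A$. If $s\le0$, then $|F|_s\le CAr^{1-H}$. If $0<s<\gamma'\le1$ and $F$ has $\gamma'$-H\"older seminorm at most $B$ on that interval, then
\[
|F|_s\le C\big(Ar^{1-H}+r^{1/2}A^{1-s/\gamma'}B^{s/\gamma'}\big).
\]
\end{lemma}

\begin{proof}
For $s\le0$, use $|\widehat F|\le Ar$ when $|\lambda|\le1/r$, and Plancherel's formula when $|\lambda|>1/r$. For $s>0$, insert the estimate
\[
\|F(\cdot+v)-F\|_{L^2}^2\le C\big(A^2\min(|v|,r)+r\min(A^2,B^2|v|^{2\gamma'})\big)
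\]
into \eqref{gagliardo} and integrate in $v$.
\end{proof}

\end{document}
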